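# On Random Fourier Features for Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features approximate a shift-invariant kernel equally well everywhere in Euclidean space. Their known counterparts on hyperbolic space lose accuracy away from a base point, and it has been open whether efficient features can avoid this. We construct unbiased $D$-dimensional features with variance at most $5/D$ at every pair of points, for every stationary kernel and in every dimension. Their cost is linear in the dimension and does not depend on where the input lies. On a large ball of radius $R$ in $\mathbb H^{d+1}$, they reach uniform error $\varepsilon$ with $O(dR/\varepsilon^2)$ coordinates, which is optimal among all embeddings up to a factor $\log(1/\varepsilon)$. The features in current use need exponentially many coordinates, even after reweighting or normalization.

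## 1 INTRODUCTION

Hyperbolic space is a standard representation for hierarchical data (Nickel and Kiela, 2017), with deeper levels of a hierarchy placed farther from the origin. To run kernel methods on many such points, one would like an embedding in the style of Rahimi and Recht (2007): a cheap, data-independent random map $z$ into $\mathbb R^D$ with
$$k(x,x')\approx z(x)^\top z(x')=:s(x,x').$$

Let $\mathbb H=\mathbb H^{d+1}$ have curvature $-1$, with $d\ge1$, and put $\rho=d/2$. A kernel is *stationary* if it is a continuous positive-definite function $k(r)$ of the distance $r$. We normalize $k(0)=1$. By the Bochner–Godement theorem (see Faraut and Harzallah, 1974),
$$k(r)=\mathbb E_{\nu\sim\mu}\,\varphi_\nu(r)$$
for a probability measure $\mu$ on $i[0,\infty)\cup(0,\rho]$. Here $\varphi_\nu$ is the radial eigenfunction of the Laplacian with eigenvalue $\nu^2-\rho^2$ and $\varphi_\nu(0)=1$. As usual, we assume that $\mu$ can be sampled.

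The existing features, due to Yu and De Sa (2023) and Azangulov et al. (2024), cover imaginary $\nu=i\lambda$. Give $x$ polar coordinates $(r,\vartheta)$ about a base point $o$. The *plane wave* from a boundary point $p\in S^d$ is
$$e_{\lambda,p}(x)=P(x,p)^{\rho+i\lambda},\qquad P(x,p)=(\cosh r-\vartheta^\top p\,\sinh r)^{-1}.$$
For uniform $p$, these waves satisfy (Helgason, 1984)
$$\mathbb E_p\,e_{\lambda,p}(x)\overline{e_{\lambda,p}(x')}=\varphi_{i\lambda}(\operatorname{dist}(x,x')).\tag{1}$$
Sampling $\lambda$ and $p$ gives an embedding, but its variance grows rapidly away from $o$. Moving one argument to $o$ separately for each pair bounds the variance, but the estimate is then no longer an inner product of features. The problem is to have both properties at once.

Our construction has a parallel in the analysis of Sutherland and Schneider (2015). They split a Euclidean reconstruction into a shift-invariant part and non-invariant phase noise, and showed that pairing each cosine with its sine leaves only the first. On $\mathbb H$, no nonconstant reconstruction of finite rank is exactly invariant, since the connected isometry group has no nontrivial finite-dimensional orthogonal representation. Horospheres, however, are flat. We can use sine–cosine pairs along them and accept phase noise only to handle the one remaining direction.

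Write $x=(u,t)\in\mathbb R^d\times\mathbb R$ in half-space coordinates, with height $e^t$, so that
$$\cosh\operatorname{dist}(x,x')=\cosh(t-t')+\tfrac12e^{-t-t'}\lVert u-u'\rVert^2 .$$
With $K_\nu$ the modified Bessel function and $\nu\ne\rho$, define the real-valued window
$$g_\nu(v)=c_\nu e^{\rho v}K_\nu(e^v),\qquad\textstyle\int g_\nu^2=1 .$$

To draw one feature, sample $\nu\sim\mu$ and take a spacing $h=h_\nu$, specified in Section 2. Independently and uniformly, draw $U,U_j\in[0,1)$, $\theta_j\in S^{d-1}$ and $b_j\in[0,2\pi)$ for $j\in\mathbb Z$. Set
$$v_j=h(j+U+U_j),\qquad\omega_j=e^{v_j}\theta_j,\qquad a_j(t)=\sqrt h\,g_\nu(v_j+t),$$
$$F(u,t)=\sum_{j\in\mathbb Z}a_j(t)\,e^{i(\omega_j^\top u+b_j)}.\tag{2}$$
If $\nu=\rho$, set $F=e^{ib_0}$. The frequencies form a geometric ladder, and the height of a point selects the rungs that matter. For even $D$, our embedding uses $D/2$ independent copies:
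$$z=\sqrt{2/D}\,\big(\Re F_1,\Im F_1,\dots,\Re F_{D/2},\Im F_{D/2}\big).\tag{3}$$
Thus $s(x,x')$ is an average of terms
$$\sum_ja_j(t)a_j(t')\cos\big(\omega_j^\top(u-u')\big)+\sum_{j\ne l}a_j(t)a_l(t')\cos\big(\omega_j^\top u-\omega_l^\top u'+b_j-b_l\big).\tag{4}$$
The first sum is shift-invariant in $u$, and the second is phase noise. The law of $F$ is preserved by the maps $(u,t)\mapsto(e^cu+u_0,t+c)$. These act transitively, so the noise cannot grow with the distance from $o$.

Several ingredients are classical. Fourier–Bessel expansions are standard for automorphic forms, and Hejhal and Rackner (1992) studied them with random coefficients and equally spaced frequencies. Geometric frequencies with random phases appear in the Weierstrass–Mandelbrot function (Berry and Lewis, 1980), and logarithmic stratification is used to simulate Euclidean random fields (Kramer et al., 2007).

Two generic approaches also give position-independent error. Draws of the Gaussian field with covariance $k$ are valid features, but evaluating them cheaply is the task at hand. Process convolutions (Higdon, 2002) need a convolution square root of $k$, and sum over points filling a $(d+1)$-dimensional ball. Other recent work characterizes invariant kernels on symmetric spaces (Da Costa et al., 2023) or builds bounded features on compact Grassmannians (Delogne and Jacques, 2026). We know of no earlier features for general stationary kernels on $\mathbb H$ with uniformly bounded variance and cost polynomial in $d$.

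Section 2 bounds the cost, variance and uniform error of (3), with lower bounds for plane waves and for arbitrary embeddings. Section 3 gives consequences for learning. Throughout, $C$ and $c$ are positive absolute constants.

## 2 APPROXIMATION ERROR

For $\nu\neq\rho$, let
$$\beta=\rho-\Re\nu,\qquad\Omega^2=\frac{\rho^2-\nu^2}{d+1},\qquad\Lambda=\begin{cases}\Omega&\nu\in i[0,\infty)\\ \min(\Omega,2\beta)&\nu\in(0,\rho),\end{cases}$$
$$W=\frac1\Lambda+\frac1d,\qquad N=\Lambda W=1+\frac\Lambda d .$$
For $\nu=\rho$ we put $\Omega=0$ and $N=1$; all claims about $F$ are trivial in that case.

Since $\Omega^2=-\varphi_\nu''(0)$, we can think of $\Omega$ as an inverse length scale. For real $\nu$ we have $\Omega^2\le\beta$, and so $\Lambda\le d$. Writing $\sigma^2=\mathbb E_\mu\Omega^2$, we have $\mathbb EN\le1+\sigma/d$.

Everything rests on the following estimates, which are uniform in $d$ and $\nu$.

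**Proposition 1.** *Let $\nu\ne\rho$ and $g=g_\nu$, and let $m=\int v\,g(v)^2\,dv$.*

*(a) For $\theta$ uniform on $S^{d-1}$,*
$$\int_{\mathbb R}g(v+t)\,g(v+t')\,\mathbb E_\theta\,e^{ie^v\theta^\top(u-u')}\,dv=\varphi_\nu(\operatorname{dist}(x,x')).$$

*(b) We have $\lVert g'\rVert_2\le\Omega$, $\int|(g^2)'|\le2\Lambda$ and $g^2\le\Lambda$.*

*(c) We have $|g(v)|\le C\sqrt\Lambda\,e^{-|v-m|/(8W)}$.*

*(d) We have $\int g^4\le C\log(eN)/W$.*

Part (a) is a classical Bessel integral. It makes $\varphi_\nu$ the autocorrelation of $g$, which gives (b). Parts (c) and (d) come from the moment generating function of the density $g^2$, which also gives closed forms for $c_\nu$ and $m$. The full proof is in Appendix A.

We consider two spacings:
$$\text{fine: }h=\frac1{2\Lambda},\qquad\qquad\text{coarse: }h=\frac W{\log(eN)} .$$
Both lie in $[1/(2\Lambda),W]$. They agree up to a constant factor unless $\Omega\gg d$.

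### 2.1 TRUNCATION ERROR

We count arithmetic operations and evaluations of standard special functions, including $K_\nu$, at unit cost.

**Proposition 2.** *The series (2) converges absolutely and locally uniformly, and $\sup_x|F(x)|\le CN$. For every $x$ and $\eta\in(0,1)$, the value $F(x)$ can be computed to within $\eta$ in time*
$$O\big(d\,N\log(eN/\eta)\big)\ \text{ (fine)},\qquad O\big(d\log(eN)\log(eN/\eta)\big)\ \text{ (coarse)}.$$

*Proof.* Put $y_j=h(j+U)+t-m$. Since $h\le W$, Proposition 1(c) gives $|a_j(t)|\le C\sqrt{h\Lambda}\,e^{-|y_j|/(8W)}$. Summing geometric series and using $h\Lambda\ge\frac12$, for every $L\ge0$,
$$\sum_{|y_j|\ge L}|a_j(t)|\le C\sqrt{h\Lambda}\,\frac Wh\,e^{-L/(8W)}\le C'Ne^{-L/(8W)} .$$
This proves convergence, and $L=0$ bounds $|F|$. Taking $L=8W\log(C'N/\eta)$ leaves at most $2L/h+1$ terms, each costing $O(d)$. Finally, $W/h$ equals $2N$ or $\log(eN)$. ∎

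Rungs can be drawn when first needed. A ball of radius $R$ spans an interval of length $2R$ in $t$, so all its points together use at most $2(R+L)/h+1$ rungs per feature. Truncation moves $z(x)$ by at most $\eta$, so from here on we analyze the full series.

### 2.2 VARIANCE

**Proposition 3.** *For every stationary kernel and all $x,x'\in\mathbb H$, we have $\mathbb E\,s(x,x')=k(x,x')$ and*
$$\operatorname{Var}s(x,x')\le\frac5D\ \text{ (fine)},\qquad\operatorname{Var}s(x,x')\le\frac CD\ \text{ (coarse)}.$$

*Proof.* Condition on $\nu$ and $U$. The $v_j$ are then independent and uniform on intervals of length $h$ that partition $\mathbb R$. Averaging over the phases removes the cross terms of $F(x)\overline{F(x')}$. The expectations of the diagonal terms add up to the integral in Proposition 1(a). Hence $\mathbb EF(x)\overline{F(x')}=\varphi_\nu(\operatorname{dist}(x,x'))$, and averaging over $\nu$ gives $k$.

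In the same way, $\sum_j\mathbb Ea_j^2=1$ and $\sum_j\mathbb Ea_j^4=h\int g^4$. Therefore
$$\mathbb E|F(x)|^4=2\sum_{j\ne l}\mathbb Ea_j^2\,\mathbb Ea_l^2+\sum_j\mathbb Ea_j^4\le2+h\int g^4.\tag{5}$$
For the fine spacing, $h\int g^4\le h\Lambda=\frac12$. For the coarse spacing, $h\int g^4\le C$ by Proposition 1(d). By Cauchy–Schwarz, $\operatorname{Var}s\le\frac2D\sup_x\mathbb E|F(x)|^4$. ∎

The fine bound is within a factor of five of the best possible whenever $k(r)\to0$. To see this, we use the argument of Welch (1974). Take any unbiased embedding into $\mathbb R^D$, and let $S$ be its Gram matrix on $M$ points. Then
$$\mathbb E\lVert S\rVert_F^2\ge\mathbb E(\operatorname{tr}S)^2/D\ge M^2/D.$$
Moving the points apart and then letting $M\to\infty$ gives $\sup\operatorname{Var}s\ge1/D$.

Plane waves behave very differently. A *plane-wave embedding* is a map $z(x)=(w_ie_{\lambda_i,p_i}(x))_{i=1}^D\in\mathbb C^D$, with $s(x,x')=\Re\langle z(x),z(x')\rangle$. We allow any joint law for the weights and parameters, which covers importance sampling and randomized quadrature. Let $B_R$ be the closed ball of radius $R$ about $o$.

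**Proposition 4.** *Every plane-wave embedding that is unbiased on $B_R$ has*
$$\sup_{x\in B_R}\operatorname{Var}s(x,x)\ge\frac{c\,\cosh(R/2)^{2d}}{d\,(1+R)^2\,D}-1 .$$

The reason is that each wave puts nearly all of its energy on an exponentially small part of a large sphere. The proof is in Appendix C.1. The bound also applies to real features with added uniform phases, because averaging over those phases recovers the complex reconstruction.

### 2.3 UNIFORM ERROR BOUND

Write $\lVert s-k\rVert_R=\sup_{x,x'\in B_R}|s(x,x')-k(x,x')|$.

#### 2.3.1 High-Probability Bound

**Proposition 5.** *Use the fine spacing. For all $x,x'\in\mathbb H$ and $\varepsilon>0$,*
$$\Pr\big(|s(x,x')-k(x,x')|\ge\varepsilon\big)\le2e^{-cD\min(\varepsilon,\varepsilon^2)}.\tag{6}$$
*For $\delta\in(0,\frac12]$, choose $\bar\Omega$ with $\mu(\Omega>\bar\Omega)\le\delta/D$, and let*
$$H=d\big[R+\log\big(dD(1+\bar\Omega)\big)\big]+\log(1/\delta).$$
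*With probability at least $1-\delta$,*
$$\lVert s-k\rVert_R\le C\big(\sqrt{H/D}+H/D\big).$$
*In particular, if $\sigma<\infty$ and $\varepsilon\le\frac12$, the error is at most $\varepsilon$ with this probability once*
$$D\ge\frac{Cd}{\varepsilon^2}\left[R+\log\frac{d(1+\sigma)}{\varepsilon\delta}\right].$$

We use a net and a Lipschitz bound, as in Rahimi and Recht (2007). Like Sutherland and Schneider (2015), we handle unbounded frequencies by controlling the largest one drawn. The new step is the Lipschitz bound, which holds on all of $\mathbb H$ because $F$ is a bounded eigenfunction. Appendix B gives the details.

By (6), any $n$ points are handled with $D=O(\varepsilon^{-2}\log(n/\delta))$, wherever they lie.

#### 2.3.2 Lower Bounds

In Euclidean space the radius enters such bounds through its logarithm. Here the linear dependence is necessary.

**Proposition 6.** *Let $\varepsilon\le\frac18$. Suppose $|k(r)|\le\varepsilon$ for $r\ge r_\varepsilon$, and $d(R-r_\varepsilon)\ge2\log(1/\varepsilon)$. Every map $z:B_R\to\mathbb R^D$ with $\lVert s-k\rVert_R\le\varepsilon$ has*
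$$D\ge\frac{c\,d\,(R-r_\varepsilon)}{\varepsilon^2\log(1/\varepsilon)} .$$

*Proof.* A ball of radius $r$ has volume proportional to $V(r)=\int_0^r\sinh^d$. Since $\sinh(y+a)\ge e^a\sinh y$ for $a\ge0$, a maximal $r_\varepsilon$-separated subset of $B_R$ has size
$$M\ge V(R)/V(r_\varepsilon)\ge e^{d(R-r_\varepsilon)}.$$
Divide each row of its Gram matrix under $s$ by the diagonal entry. The result has rank at most $D$, unit diagonal, and other entries of magnitude at most $3\varepsilon$.

Alon (2003, Theorem 9.3) shows that a real $M\times M$ matrix with unit diagonal and other entries of magnitude at most $\alpha\in[M^{-1/2},\frac12)$ has rank at least $c\log M/(\alpha^2\log(1/\alpha))$. Take $\alpha=3\varepsilon$. ∎

One might hope to repair plane waves by normalizing $z(x)$, which removes the diagonal error behind Proposition 4. Exponentially many are still needed.

**Proposition 7.** *Suppose $k(r_0)\le\frac14$. Take a plane-wave embedding with all $|\lambda_i|\le L$, and multiply it by any positive function of $x$. If $\lVert s-k\rVert_R\le\frac18$, then*
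$$D\ge\left(\frac{\sinh R}{24\,(\rho+L)\sinh(r_0/2)}\right)^{d}.$$

The proof, in Appendix C.2, finds two distant points at which every sampled wave takes almost the same value. For fixed $d$, $L$ and $k$, plane waves thus need $D$ of order at least $e^{dR}$, while (3) needs order $dR$.

### 2.4 PRODUCT SPACES

Products of hyperbolic spaces are also used as representations (Gu et al., 2019). Consider $q$ factors and a continuous, normalized kernel invariant under the isometries of each. By the Bochner–Godement theorem, it is a mixture of products $\prod_l\varphi_{\nu_l}$.

Multiplying one feature per factor would give a variance bound exponential in $q$. The tensor-train device of Rakhshan and Rabusseau (2020) avoids this. Draw $(\nu_1,\dots,\nu_q)$ from the mixture. Let $M_l(x_l)$ be $q^{-1/2}$ times a $q\times q$ matrix of conditionally independent fine features with parameter $\nu_l$. Put $F=\sqrt q\,(M_1\cdots M_q)_{11}$, which costs $q^2$ features per factor.

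**Proposition 8.** *With this $F$, the embedding (3) is unbiased and has variance at most $24/D$ everywhere.*

*Proof.* Condition on the $\nu_l$, and fix row vectors $y,y'$. The entries of $M_l$ are independent, and their laws are invariant under multiplication by a phase. So each coordinate satisfies
$$\mathbb E\,(yM_l(x_l))_i\overline{(y'M_l(x_l'))_i}=\langle y,y'\rangle\,\varphi_{\nu_l}(\operatorname{dist}(x_l,x_l'))/q.$$
Iterating gives unbiasedness.

By (5), $\mathbb E|(yM_l)_i|^4\le\frac52\lVert y\rVert^4/q^2$. The coordinates are independent, so $\mathbb E\lVert yM_l\rVert^4\le(1+\frac3{2q})\lVert y\rVert^4$. Hence $\mathbb E|F|^4\le\frac52e^{3/2}<12$. ∎

## 3 DOWNSTREAM ERROR

Because Proposition 3 holds everywhere, its consequences need no bound on the data. We use the fine spacing.

### 3.1 KERNEL RIDGE REGRESSION

Consider $n$ training points with centered labels of mean square $\sigma_y^2$, and regularization $n\lambda_0$. Let $K$ be the Gram matrix and $k_x$ the vector of kernel values at a test point. Let $\hat K$ and $\hat k_x$ be their approximations, with $\hat K$ positive semidefinite. When $|k|\le1$, Proposition 9 of Sutherland and Schneider (2015) bounds the change in the prediction by
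$$\frac{\sigma_y}{\sqrt n\,\lambda_0}\lVert\hat k_x-k_x\rVert+\frac{\sigma_y}{n\lambda_0^2}\lVert\hat K-K\rVert_2 .$$
Its proof uses only these matrices, so it applies on $\mathbb H$. We have $\mathbb E\lVert\hat k_x-k_x\rVert^2\le5n/D$ and $\mathbb E\lVert\hat K-K\rVert_F^2\le5n^2/D$. The root mean square change is therefore at most
$$\sigma_y\,\frac{\lambda_0+1}{\lambda_0^2}\sqrt{\frac5D}$$
for every training set and test point.

### 3.2 MAXIMUM MEAN DISCREPANCY

For distributions $Q,Q'$ on $\mathbb H$, replacing $k$ by $s$ changes the squared maximum mean discrepancy by $\iint(s-k)\,d(Q-Q')^{\otimes2}$. By Minkowski's inequality, this has root mean square at most $4\sqrt{5/D}$. No assumption on supports or tails is needed.

## 4 DISCUSSION

Every stationary kernel on real hyperbolic space has explicit random features whose variance is $O(1/D)$, uniformly in the position, the dimension and the kernel. For kernels vanishing at infinity, this is optimal up to a constant. The number of features needed on large balls is optimal up to $\log(1/\varepsilon)$. The construction also covers spectral mass at real $\nu$, which (1) does not.

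Our uniform bound uses the fine ladder, whose cost grows nearly linearly in $\Omega/d$ at very short length scales. For the coarse ladder we prove only the variance bound. We have not evaluated the features numerically. Other irreducible noncompact symmetric spaces, such as those underlying positive-definite matrices of size three or more, have non-abelian horospherical groups, and features that are efficient in the dimension remain open there.

### References

Alon, N. (2003). Problems and results in extremal combinatorics I. *Discrete Mathematics* 273.

Azangulov, I., A. Smolensky, A. Terenin and V. Borovitskiy (2024). Stationary kernels and Gaussian processes on Lie groups and their homogeneous spaces II: non-compact symmetric spaces. *JMLR* 25. arXiv:2301.13088.

Berry, M. V. and Z. V. Lewis (1980). On the Weierstrass–Mandelbrot fractal function. *Proc. R. Soc. A* 370.

Da Costa, N., C. Mostajeran, J.-P. Ortega and S. Said (2023). Invariant kernels on Riemannian symmetric spaces: a harmonic-analytic approach. arXiv:2310.19270.

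Delogne, R. and L. Jacques (2026). Random features for Grassmannian kernel approximation with bounded rank-one projections. arXiv:2608.04227.

DLMF. *NIST Digital Library of Mathematical Functions.*

Faraut, J. and K. Harzallah (1974). Distances hilbertiennes invariantes sur un espace homogène. *Ann. Inst. Fourier* 24.

Gradshteyn, I. S. and I. M. Ryzhik (2007). *Table of Integrals, Series, and Products.* 7th ed.

Gu, A., F. Sala, B. Gunel and C. Ré (2019). Learning mixed-curvature representations in product spaces. *ICLR.*

Hejhal, D. A. and B. N. Rackner (1992). On the topography of Maass waveforms for PSL(2,Z). *Experimental Mathematics* 1.

Helgason, S. (1984). *Groups and Geometric Analysis.* Academic Press.

Higdon, D. (2002). Space and space-time modeling using process convolutions. In *Quantitative Methods for Current Environmental Issues.*

Kramer, P. R., O. Kurbanmuradov and K. Sabelfeld (2007). Comparative analysis of multiscale Gaussian random field simulation algorithms. *J. Comput. Phys.* 226.

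Nickel, M. and D. Kiela (2017). Poincaré embeddings for learning hierarchical representations. *NIPS.*

Rahimi, A. and B. Recht (2007). Random features for large-scale kernel machines. *NIPS.*

Rakhshan, B. and G. Rabusseau (2020). Tensorized random projections. *AISTATS.*

Sutherland, D. J. and J. Schneider (2015). On the error of random Fourier features. *UAI.* arXiv:1506.02785.

Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory* 20.

Yu, T. and C. De Sa (2023). Random Laplacian features for learning with hyperbolic space. *ICLR.*

## A PROOF OF PROPOSITION 1

We use the standard mean value property (Helgason, 1984). If $G$ is an eigenfunction of the Laplacian with eigenvalue $\nu^2-\rho^2$, then its average over the sphere of radius $r$ about $x$ is $\varphi_\nu(r)G(x)$.

### A.1 THE INTEGRAL IDENTITY

Let $I(x,x')$ be the integral in (a). It converges absolutely by Cauchy–Schwarz, and $I(x,x)=1$. With $y=e^t$, $y'=e^{t'}$ and $\omega=e^v\theta$,
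$$I(x,x')\propto(yy')^\rho\int_{\mathbb R^d}K_\nu(y\lVert\omega\rVert)\,K_\nu(y'\lVert\omega\rVert)\,e^{i\omega^\top(u-u')}\,d\omega .$$
Macdonald's formula (DLMF 10.32.18), after a change of variable, says that for $a,b>0$,
$$K_\nu(a)K_\nu(b)=\frac12\int_0^\infty\exp\left(-\frac{ab}{2w}-w\,\frac{a^2+b^2}{2ab}\right)K_\nu(w)\,\frac{dw}w .$$
Substitute this and evaluate the Gaussian integral over $\omega$. Fubini's theorem applies because $|K_\nu|\le K_{\Re\nu}$ and $\Re\nu<\rho$. We obtain
$$I(x,x')\propto\int_0^\infty w^{\rho-1}e^{-w\cosh\operatorname{dist}(x,x')}K_\nu(w)\,dw,$$
so $I$ depends only on the distance.

The Laplacian is $\partial_t^2-d\,\partial_t+e^{2t}\nabla_u^2$. By Bessel's equation, each function $g(v+t)e^{ie^v\theta^\top u}$ is an eigenfunction with eigenvalue $\nu^2-\rho^2$. Averaging $I(\cdot,x')$ over the sphere of radius $r$ about $x'$ therefore gives $\varphi_\nu(r)I(x',x')=\varphi_\nu(r)$. Since $I(\cdot,x')$ is constant on that sphere, (a) follows.

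### A.2 VARIATION

Taking $u=u'$ in (a) gives
$$\varphi_\nu(r)=\int g(v)g(v+r)\,dv,\qquad\lVert g(\cdot+r)-g\rVert_2^2=2-2\varphi_\nu(r).$$
The eigenvalue equation at the origin gives $\varphi_\nu(r)=1-\Omega^2r^2/2+o(r^2)$. So $\lVert g'\rVert_2\le\Omega$ by Fatou's lemma. It follows that
$$\varphi_\nu(r)\ge1-\Omega^2r^2/2,\qquad|\varphi_\nu(r)-\varphi_\nu(r')|\le\Omega|r-r'|.\tag{7}$$
Cauchy–Schwarz gives $\int|(g^2)'|\le2\Omega$.

For real $\nu$, the recurrence $wK_\nu'(w)=-\nu K_\nu(w)-wK_{\nu-1}(w)$ and positivity of the Bessel functions give
$$(g^2)'\le2\beta g^2.\tag{8}$$
Since $g$ vanishes at $\pm\infty$, the total variation of $g^2$ is twice the integral of the positive part of $(g^2)'$. For real $\nu$ it is thus also at most $4\beta$.

In both cases the total variation is at most $2\Lambda$, and $\sup g^2$ is at most half of it. This proves (b).

### A.3 DECAY

Let $Y$ have density $g^2$. Formula 6.576.4 of Gradshteyn and Ryzhik (2007), with the duplication formula, states that for $\Re w>\Re\nu$,
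$$\int_0^\infty r^{2w-1}K_\nu(r)^2\,dr=\frac{\sqrt\pi}4J(w),\qquad J(w):=\frac{\Gamma(w)\,\Gamma(w+\nu)\,\Gamma(w-\nu)}{\Gamma(w+\frac12)} .$$
Hence $c_\nu^{-2}=\frac{\sqrt\pi}4J(\rho)$, $m=\frac12(\log J)'(\rho)$, and
$$\mathbb Ee^{2\xi Y}=J(\rho+\xi)/J(\rho)\qquad(\Re\xi>-\beta).\tag{9}$$

Let $\psi$ be the digamma function. We use the bound $|\psi'(w)-1/w|\le C/|w|^2$ on $\Re w>0$, which follows from Stirling's series and $\psi'(w)=w^{-2}+\psi'(w+1)$. For real $w$ with $|w-\rho|\le\beta/2$,
$$\begin{aligned}(\log J)''(w)&=\psi'(w)-\psi'(w+\tfrac12)+\psi'(w+\nu)+\psi'(w-\nu)\\&\le w^{-2}+2\,\Re\psi'(w-\nu)\\&\le C\left(\frac1{d^2}+\frac{1+\beta}{|\rho-\nu|^2}\right).\end{aligned}$$
The first inequality uses that $\psi'$ decreases on $(0,\infty)$, and conjugate symmetry when $\nu$ is imaginary. The second uses $\Re(w-\nu)\le\frac32\beta$ and $|w-\nu|\ge\frac12|\rho-\nu|$.

There are two cases.

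- For imaginary $\nu$, we have $\beta=d/2$ and $|\rho-\nu|^2=(d+1)\Lambda^2$.
- For real $\nu$, we have $|\rho-\nu|=\beta$ and $\Lambda\le\min(\sqrt\beta,2\beta)$.

In both, $(\log J)''(w)\le CW^2$ and $1/\beta\le2W$. We may thus take $\xi=\pm1/(4W)$ in (9). Taylor's theorem gives $\mathbb Ee^{\pm(Y-m)/(2W)}\le C$.

Let $h_0=1/(2\Lambda)\le W$. By Markov's inequality,
$$\pi(v):=\int_{v-h_0}^vg^2\le Ce^{-|v-m|/(2W)} .$$
If $\Lambda=\Omega$, then
$$h_0g(v)^2\le\pi(v)+2h_0\int_{v-h_0}^v|gg'|\le\pi(v)+\sqrt{\pi(v)} .$$
Otherwise $\nu$ is real and $\Lambda=2\beta$, and (8) gives $h_0g(v)^2\le\sqrt e\,\pi(v)$. Either way $g(v)^2\le4\Lambda\sqrt{\pi(v)}$, which proves (c).

### A.4 FOURTH POWER

If $\Lambda\le d$, then $\int g^4\le\Lambda\le2/W$. Suppose instead that $\Lambda>d$, so that $\nu=i\lambda$ and $\Lambda=\Omega$. Let
$$\chi(\tau)=\mathbb Ee^{2i\tau Y}=J(\rho+i\tau)/J(\rho).$$

The reflection formula gives $\Re\psi'(\frac12+iy)=\frac{\pi^2}2\operatorname{sech}^2(\pi y)>0$. The function $\Re\psi'$ is harmonic on $\Re w\ge\frac12$ and tends to zero at infinity there, so it is nonnegative on that half-plane. Consequently $y\mapsto\log|\Gamma(\rho+iy)|$ is concave. It is also even, so
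$$|\Gamma(\rho+i\tau+i\lambda)\,\Gamma(\rho+i\tau-i\lambda)|\le|\Gamma(\rho+i\lambda)|^2 .$$
By Stirling's formula, $|\Gamma(w)/\Gamma(w+\frac12)|^2$ lies between $c/|w|$ and $C/|w|$ on the same half-plane. Together these give
$$|\chi(\tau)|^2\le\frac{Cd}{d+|\tau|} .$$

Plancherel's theorem and (b) also give $\int\tau^2|\chi|^2\le C\int(gg')^2\le C\Lambda^3$. Splitting the next integral at $|\tau|=T:=\Lambda^{3/2}/\sqrt d$,
$$\int g^4=\frac1\pi\int|\chi|^2\le Cd\log\left(1+\frac Td\right)+\frac{C\Lambda^3}{T^2}\le C'd\log(eN).$$
Since $d\le2/W$, this proves (d). ∎

## B PROOF OF PROPOSITION 5

### B.1 ANCHOR POINTS

Compare $hg(v_j+t)^2$ with the integral of $g(\cdot+t)^2$ over the interval on which $v_j$ is uniform. Summing over $j$ gives, for every draw and every $t$,
$$\sum_ja_j(t)^2\le1+h\int|(g^2)'|\le2 .$$
Conditionally on everything except the phases, Hoeffding's inequality gives $\Pr(|\Re F(x)|\ge y)\le2e^{-y^2/4}$, and likewise for $\Im F(x)$. The same bounds then hold unconditionally.

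Since $|F(x)\overline{F(x')}|\le\frac12(|F(x)|^2+|F(x')|^2)$, the terms averaged in $s(x,x')$ are sub-exponential with an absolute constant. They are independent and have mean $k(x,x')$. Bernstein's inequality gives (6).

### B.2 LIPSCHITZ CONSTANT

Each term of (2) has the mean value property, and so does $F$ by locally uniform convergence. Normalize volume so that a ball of radius $r$ has volume $V(r)=\int_0^r\sinh^d$. Then
$$\int_{B(x,r)}F=F(x)\int_0^r\varphi_\nu\sinh^d .$$
Take $r=1/(1+\Omega)$. By (7), the last integral is at least $V(r)/2$.

Two balls of radius $r$ with centers at distance $\zeta$ have a symmetric difference of volume at most $2(V(r+\zeta)-V(r))$. Letting $\zeta\to0$ shows that $F$ is Lipschitz with constant at most $4\lVert F\rVert_\infty V'(r)/V(r)$.

Moreover, $V(r)\cosh r\ge\int_0^r\sinh^d\cosh=\sinh^{d+1}(r)/(d+1)$. Hence
$$V'(r)/V(r)\le(d+1)\coth r\le Cd(1+\Omega).$$
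Proposition 2 gives $\lVert F\rVert_\infty\le C(1+\Omega)$. Thus $F(x)\overline{F(x')}$ is $Cd(1+\Omega)^3$-Lipschitz in each argument.

### B.3 COMBINING THE BOUNDS

With probability at least $1-\delta/2$, all $D/2$ draws have $\Omega\le\bar\Omega$. Then $s$ is $L$-Lipschitz in each argument, where $L=Cd(1+\bar\Omega)^3$. By (7),
$$|k(r)-k(r')|\le\bar\Omega|r-r'|+2\delta/D.$$

Take a maximal $\zeta$-separated subset of $B_R$, with $\zeta=1/(LD)$. Moving both arguments to this net changes $s-k$ by at most $C/D$. The net has at most
$$\frac{V(R+1)}{V(\zeta/2)}\le2e^{d(R+1)}(2/\zeta)^{d+1}$$
points. A union bound in (6) over its pairs bounds the error on the net by $C(\sqrt{H/D}+H/D)$, except with probability $\delta/2$. Intersecting the two events proves the uniform bound.

For the last claim, Markov's inequality allows $\bar\Omega=\sigma\sqrt{D/\delta}$. The stated condition on $D$ then implies $H\le c\,\varepsilon^2D$. ∎

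## C PROOFS FOR PLANE WAVES

### C.1 PROOF OF PROPOSITION 4

Let $x$ be uniform on the sphere of radius $R$, independently of the embedding. By (1) with $x'=o$ and rotational symmetry, $\mathbb E_xP(x,p)^\rho=\varphi_0(R)$ for every $p$. Also
$$\sqrt{s(x,x)}\le\sum_i|w_i|\,P(x,p_i)^\rho,\qquad\mathbb E\sum_i|w_i|^2=\mathbb E\,s(o,o)=1 .$$
Hence $\mathbb E\sqrt{s(x,x)}\le\sqrt D\,\varphi_0(R)$. Hölder's inequality gives
$$1=\mathbb E\,s(x,x)\le\big(\mathbb E\sqrt{s(x,x)}\big)^{2/3}\big(\mathbb E\,s(x,x)^2\big)^{1/3},$$
so $\mathbb E\,s(x,x)^2\ge1/(D\varphi_0(R)^2)$.

It remains to bound $\varphi_0(R)$. Apply (1) to two antipodal points at radius $R/2$. The variable $y=\vartheta^\top p$ has density at most $\sqrt d\,(1-y^2)^{d/2-1}$. Substituting $y=\tanh v$ gives
$$\varphi_0(R)\le\sqrt d\int_{\mathbb R}\big(\cosh^2(R/2)+\sinh^2v\big)^{-d/2}dv .$$
The integrand is at most $\cosh(R/2)^{-d}\min\big(1,\cosh(R/2)/|\sinh v|\big)$. Therefore $\varphi_0(R)\le C\sqrt d\,(1+R)\cosh(R/2)^{-d}$, and the claim follows. ∎

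### C.2 PROOF OF PROPOSITION 7

Put $\alpha=D^{-1/d}\le1$ and $\zeta=2\sinh(r_0/2)/\sinh R$. If the claim fails, then $12(\rho+L)\zeta<\alpha$, and in particular $\zeta<\alpha/6$.

A cap of chordal radius $\alpha$ covers at most a fraction $\alpha^d/2$ of $S^d$. So some $\vartheta$ has $\lVert\vartheta-p_i\rVert\ge\alpha$ for every $i$. Choose $\vartheta'$ with $\lVert\vartheta-\vartheta'\rVert=\zeta$. By the hyperbolic law of cosines, $x=(R,\vartheta)$ and $x'=(R,\vartheta')$ are at distance $r_0$.

Since $1/P(x,p)=e^{-R}+\frac12\lVert\vartheta-p\rVert^2\sinh R$, we have
$$\left|\log\frac{P(x',p_i)}{P(x,p_i)}\right|\le\frac{4\zeta}\alpha\le\frac1{3(\rho+L)} .$$
Each ratio $e_{\lambda_i,p_i}(x')/e_{\lambda_i,p_i}(x)$ is thus within $e^{1/3}-1<\frac12$ of $1$. The angle between $z(x)$ and $z(x')$ therefore has cosine at least $\sqrt3/2$, and positive rescaling does not change that angle.

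On the other hand, the assumed accuracy gives $s(x,x')\le\frac38$ and $s(x,x),s(x',x')\ge\frac78$. The cosine is then at most $\frac37$, a contradiction. ∎
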